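\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,braket}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}

\title{\LARGE\bf On Phantom Photons and the Cube-Root Calibration Tolerance\\ of a Weakly Damped Photon Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately the two phases of the photon box must be known when the estimated trajectory is not protected by a small maximum photon number. We work with a noisy detector, at positive temperature, with initial states having exponential tails and true phases drawn from a density. The damping per measurement $\epsilon$ tends to zero, and the cutoff of the filter is infinite or at least of order $\epsilon^{-1/3}$. For phase errors of order $\epsilon^{1/3}$, and for a fixed random error on the Ramsey phase, we prove that the filter reports $k+\alpha$ or $k-\alpha$ photons when the cavity holds $\alpha$. The sign and the integer $k$ solve an explicit minimization problem, and $k$ is either zero or of order $\epsilon^{-1/3}$. For errors of order $\epsilon^{1/3}$ and cutoffs much larger than $\epsilon^{-1/3}$, the probability that the filter is right is a universal function of one variable, which we compute in closed form on an interval. For errors much larger than $(\epsilon\ln\frac1\epsilon)^{1/3}$ on every photon number, the time-averaged fidelity tends to zero.
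\end{abstract}

\section{INTRODUCTION}
The state of a monitored quantum system is computed from the measurement record by a recursion called a quantum filter. A standard example is the photon box \cite{guerlin,sayrin}, where atoms perform quantum non-demolition (QND) measurements of the number of photons in a cavity. Repeated QND measurements select a pointer state at a speed given by a relative entropy \cite{bb,bbb}. The filter that accounts for detection errors is derived in \cite{somaraju}.

A filter is run with a guessed initial state and with estimated parameters. For finite-dimensional QND systems, Bompais and Amini \cite{ba} prove that it still selects the true pointer state if
\begin{equation}\label{eq:argmin}
\operatorname*{argmin}_{\beta} S(\P_\alpha\|\P_\beta^{\hat\theta})=\alpha\quad\text{for every pointer state }\alpha .
\end{equation}
Here $\P_\alpha$ and $\P^{\hat\theta}_\beta$ are the true and estimated laws of one outcome, and $S$ is the relative entropy; see \cite{berk} for the Bayesian counterpart. Their simulations of the photon box show two further effects. The region of parameters satisfying \eqref{eq:argmin} shrinks markedly when the maximum photon number goes from $4$ to $9$. With cavity damping and wrong parameters, the fidelity no longer converges to one.

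The cavity itself has no maximum photon number. Without one, the estimated phases of the Fock states are generically dense on the circle, and \eqref{eq:argmin} then tolerates no error in the outcome laws. What sets the tolerance when the cutoff is removed, and what does the filter report when this tolerance is exceeded?

We know of no earlier treatment of these questions. The recent stability theorems \cite{bgp,abbp,bagg} concern a wrong initial state in finite dimension. Time-uniform bounds for classical filters with wrong parameters \cite{cvh,cf,gacm} rest on mixing or contraction estimates, and do not address a vanishing jump rate with an unbounded number of states. Rare jumps are studied in \cite{kz,bcffs}, for finitely many states and a correct model. It is well known that a phase shift of $\pi/4$ per photon only measures the photon number modulo $8$ \cite{guerlin}. The effect found below is different: it occurs when all photon numbers are distinguishable, and disappears when the calibration is exact.

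Here we show that damping sets the tolerance. Let $\epsilon\to0$ be the damping per measurement. We assume a noisy detector, a positive temperature, initial states with exponential tails, true phases drawn from a density, and a cutoff that is infinite or at least of order $\epsilon^{-1/3}$. By adding about $k$ photons to its estimate, the filter can reduce its phase error to about $1/k$. It pays about $\epsilon k$ per measurement in log-likelihood, because these phantom photons are never seen to decay. Balancing $k^{-2}$ and $\epsilon k$ gives $k\approx\epsilon^{-1/3}$.

Firstly, for errors of order $\epsilon^{1/3}$ or a fixed random error on the Ramsey phase, we prove that the filter locks onto the best shifted or reflected copy of the true photon number (Section \ref{sec:selection}). Secondly, for errors of order $\epsilon^{1/3}$, we identify the limiting probability that this copy is the true one (Section \ref{sec:stability}). Finally, we show that the time-averaged fidelity vanishes for errors much larger than $(\epsilon\ln\frac1\epsilon)^{1/3}$ on every photon number, and that the logarithm is not needed for errors on the Ramsey phase (Section \ref{sec:large}).

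We borrow three techniques: coarse graining with fractional moments, as used for disordered polymers \cite{toninelli}; the description of linear forms modulo one by random lattices \cite{marklof,sv}; and relative entropy bounds on prediction errors, in the spirit of \cite{coc}.

\section{Selection of an alias}\label{sec:selection}
\subsection{Quantum trajectories of the damped photon box}
The pointer states are the Fock states $\ket\alpha$, $\alpha\ge0$. The parameter $\theta=(\phi_0,\phi_R)$ consists of the phase shift per photon and the Ramsey phase. Its estimate is $\hat\theta=\theta+\delta$, with $\delta=(\delta_0,\delta_R)$. For $\alpha\in\Z$ we put
$$x_\alpha=\phi_0(\alpha+\tfrac12)+\phi_R,\qquad \hat x_\alpha=\hat\phi_0(\alpha+\tfrac12)+\hat\phi_R .$$
Each outcome $i$, in a finite set, corresponds to a completely positive map $\boldsymbol\Phi_i^\theta$ with diagonal Kraus operators. It has probability $f_i(x_\alpha)$ in the state $\ket\alpha$.

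\medskip
\begin{assumption}\label{as:f}
The functions $f_i$ are smooth, even, $2\pi$-periodic and positive, and $\sum_i|f_i(x)-f_i(y)|\ge c|\cos x-\cos y|$ for some $c>0$.
\end{assumption}
\medskip

This holds for the model of \cite{somaraju,ba} if atoms are detected with positive probability and the error rates satisfy $\eta_g,\eta_e>0$ and $\eta_g+\eta_e<1$, once impossible outcomes are discarded. Indeed, the law of the number of detected atoms does not depend on $x$, and each of them is independently read in the ground state with probability $(1-\eta_e)\cos^2\frac x2+\eta_g\sin^2\frac x2$.

The Fisher information $I(x)=\sum_if_i'(x)^2/f_i(x)$ is bounded, and positive when $\sin x\ne0$. Let $G_t(x,y)=\sum_if_i(x)^{1-t}f_i(y)^t$. Taylor's formula, and strong concavity of the $t$-th power on compact intervals for $0<t<1$, give
\begin{align}
G_t(x,\pm(x+e))&=1-\tfrac12t(1-t)I(x)e^2+O(|e|^3)&&(t\in\R),\label{eq:taylor}\\
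G_t(x,y)&\le1-c_t(\cos x-\cos y)^2&&(0<t<1).\label{eq:far}
\end{align}

Between two measurements the cavity evolves by $T=e^{\epsilon\mathcal L}$. The Lindbladian $\mathcal L$ has jump operators $\sqrt{1+\nu}\,a$ and $\sqrt\nu\,a^\dag$, where $\nu=n_{th}>0$ is fixed. The decoherence map of \cite{ba} agrees with $T$ to first order in $\epsilon$; we need the exact channel because photon numbers are unbounded. The estimated trajectory uses the channel $\hat T$ obtained by truncating $a$ to photon numbers at most $N=n^{\max}\le\infty$. The two trajectories are
$$\rho_n=\frac{\boldsymbol\Phi_{i_n}^{\theta}(T\rho_{n-1})}{\tr\boldsymbol\Phi_{i_n}^{\theta}(T\rho_{n-1})},\qquad
\hat\rho_n=\frac{\boldsymbol\Phi_{i_n}^{\hat\theta}(\hat T\hat\rho_{n-1})}{\tr\boldsymbol\Phi_{i_n}^{\hat\theta}(\hat T\hat\rho_{n-1})},$$
where the outcomes $i_n$ are emitted by the first one.

The populations $q_\alpha(n)=\bra\alpha\rho_n\ket\alpha$ and $\hat q_\alpha(n)=\bra\alpha\hat\rho_n\ket\alpha$ obey closed equations. Let $X(t)$ be the birth and death process with birth rate $\nu(\alpha+1)$, death rate $(1+\nu)\alpha$ and initial law $q(0)$. Its total jump rate is $r(\alpha)=(1+2\nu)\alpha+\nu$, and it is reversible for the thermal law $\varpi_\alpha=\nu^\alpha/(1+\nu)^{\alpha+1}$. Write $X_n=X(n\epsilon)$. The record can be realized so that, given $X$, the outcomes are independent and $i_n$ has law $f(x_{X_n})$. Moreover,
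\begin{equation}\label{eq:fk}
\hat q_\beta(n)\ \propto\ \hat\E\Big[\prod_{m=1}^nf_{i_m}(\hat x_{\omega(m\epsilon)})\,;\ \omega(n\epsilon)=\beta\Big].
\end{equation}
Here $\hat\E$ averages over an auxiliary process $\omega$ with initial law $\hat q(0)$ and the rates of $X$, except that there are no births at $N$. We denote its transition matrices by $\hat Q_t$, and set $\hat q_\beta=0$ for $\beta\notin[0,N]$. Keeping only monotone paths gives
\begin{equation}\label{eq:Qlow}
\hat Q_\epsilon(\beta,\beta')\ge e^{-\epsilon r(\max(\beta,\beta'))}\frac{(\nu\epsilon)^{|\beta'-\beta|}}{|\beta'-\beta|!}.
\end{equation}

\begin{assumption}\label{as:init}
Put $M=\epsilon^{-1/3}$. As $\epsilon\to0$, $N/M\to\kappa\in(0,\infty]$. The state $\rho_0$ is fixed. For some fixed $\tau>0$, both $q(0)$ and $\hat q(0)$ give a finite mean to $e^{2\tau\alpha}$.
\end{assumption}
\medskip

Both assumptions hold throughout the paper. We decrease $\tau$ so that $e^{2\tau}<1+1/\nu$. In the three theorems, \emph{$\theta$ is drawn from an arbitrary fixed probability density on $\R^2$}. Convergence in probability or in law refers to the draw of the parameters, while $\E$ averages over $X$ and the record at fixed parameters.

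\subsection{Asymptotic behaviour of the estimated trajectory}
\begin{definition}[Alias]
An alias is a triple $g=(\sigma,k,z)\in\{\pm1\}\times\Z\times\R$ with $z\equiv\sigma\hat x_k-x_0$ modulo $2\pi$. It acts on photon numbers by $g(\alpha)=k+\sigma\alpha$, and its cost is
\begin{equation}\label{eq:cost}
\mathcal E(g)=(1+2\nu)\epsilon k+\frac12\sum_{\alpha\ge0}\varpi_\alpha I(x_\alpha)(z+\alpha\delta_0)^2 .
\end{equation}
The true alias is $(+1,0,\hat x_0-x_0)$.
\end{definition}
\medskip

The quantity $z+\alpha\delta_0$ is the phase error left when $\alpha$ photons are read as $g(\alpha)$, since
\begin{equation}\label{eq:resid}
\sigma\hat x_{g(\alpha)}\equiv x_\alpha+z+\alpha\delta_0\pmod{2\pi}.
\end{equation}
Let $g^*=(\sigma^*,k^*,z^*)$ minimize $\mathcal E$ under the constraint $0\le k\le N$, ties being broken by a fixed rule. The next theorem says that the filter selects this alias.

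\medskip
\begin{theorem}\label{thm:alias}
Let $\theta$ have a density, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\delta$ is deterministic and $\epsilon^{-1/3}\delta\to(u_0,u_R)\in\R^2$;
\item[(b)] $\delta_0=0$, and $\delta_R$ does not depend on $\epsilon$, is independent of $\theta$ and has a density.
\end{itemize}
Then, as $\epsilon\to0$,
\begin{equation}\label{eq:lock}
\limsup_{n\to\infty}\E\big[1-\hat q_{g^*(X_n)}(n)\big]\longrightarrow0
\end{equation}
in probability. Furthermore, $\epsilon^{1/3}k^*$ converges in law to a finite random variable, which is almost surely positive in case (b).
\end{theorem}
\medskip

For $\delta=0$ the true alias has cost zero. Taking $N=\infty$ and $\hat\rho_0=\rho_0$, we obtain
\begin{equation}\label{eq:true}
\limsup_{n\to\infty}\E[1-q_{X_n}(n)]\longrightarrow0\quad\text{in probability}.
\end{equation}
Thus $\rho_n$ is close to the Fock state $\ket{X_n}$, while $\hat\rho_n$ is close to $\ket{k^*+\sigma^*X_n}$. If $\sigma^*=-1$, the filter reads photon losses as photon gains.

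We first prove a deterministic statement. The points $(s,y)=(k/M,Mz)$ of the aliases of sign $\sigma$ form a translated lattice $\Lambda_\epsilon^\sigma$ of covolume $2\pi$. Suppose that these converge to translated lattices $\Lambda^\sigma$ along a sequence $\epsilon\to0$. Each point $g=(s,y)$ of the disjoint union $\Lambda=\Lambda^+\sqcup\Lambda^-$ is then the limit of a sequence of aliases, unique for small $\epsilon$, which we also call $g$. We call $g$ admissible if $0\le s<\kappa$.

\medskip
\begin{proposition}\label{prop}
Along a sequence $\epsilon\to0$, let the true parameters converge to $\theta$, let $M\delta_0\to u_0$, and let $\Lambda^\pm_\epsilon\to\Lambda^\pm$. At the limit $\theta$, define
$$H(g,\alpha)=(1+2\nu)s+\tfrac12I(x_\alpha)(y+\alpha u_0)^2,\qquad \bar H(g)=\sum_\alpha\varpi_\alpha H(g,\alpha).$$
Assume that:
\begin{itemize}
\item[(H1)] at the limit $\theta$, the numbers $\cos x_\alpha$, $\alpha\in\Z$, are distinct;
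\item[(H2)] the points of $\Lambda$ have distinct abscissas, none equal to $\kappa$, and a point of abscissa $0$ can only be the limit of the true alias;
\item[(H3)] $\bar H$ has a unique admissible minimizer.
\end{itemize}
Then $g^*$ converges to this minimizer and \eqref{eq:lock} holds.
\end{proposition}
\medskip

The alias $g^*$ is only best on average. During a single sojourn of $X$, another alias can gain a likelihood factor $e^{cM}$. The proof shows that changing alias costs more than such gains.

\subsection{Proof of Proposition \ref{prop}}
All statements below are for $\epsilon$ small enough. By (H1), $\sin x_\alpha\ne0$, since otherwise $\cos x_{\alpha+1}=\cos x_{\alpha-1}$. So, for each $\alpha$, only finitely many admissible $g$ have $H(g,\alpha)$ below a given bound. As a function of $(s,y)$, $M^2\mathcal E$ converges locally uniformly to $\bar H$ and is uniformly coercive on $s\ge0$. With (H2) and (H3), this proves the convergence of $g^*$.

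Choose $E_1$, $E_2$ and $\lambda\in(0,\frac12)$ such that
$$\bar H(g^*)<E_1<E_2<\min_{g\ne g^*}\bar H(g),\qquad(1-\lambda)E_2-(1+\lambda)E_1\ge4\lambda,$$
the minimum being over admissible points. Put $\mu=\lambda/2$. For an integer $K$, let
$$\varphi_g(\alpha)=\min(H(g,\alpha),K)\one_{\alpha\le K},$$
and let $\G$ be the finite set of admissible $g\ne g^*$ with $\min_{\alpha\le K}H(g,\alpha)\le K$. For large $K$, every admissible $g\ne g^*$ satisfies $\sum_\alpha\varpi_\alpha\varphi_g(\alpha)>E_2$. Indeed, the term $\alpha=0$ suffices for all but finitely many $g$, and monotone convergence applies to the others.

\medskip
\noindent\emph{Step 1: freezing the photon number path.}
We may assume that $X$ is stationary. Indeed, the actual law has density $q_{X(0)}(0)/\varpi_{X(0)}$ with respect to the stationary one. This integrable density depends on neither $n$ nor $\epsilon$, and $1-\hat q$ is bounded.

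Extend $X$ to negative times and put $Y(t)=X(n\epsilon-t)$. The law of $Y$ depends on neither $n$ nor $\epsilon$. Almost every path has the following properties, with constants depending on the path.
\begin{itemize}
\item[(P1)] $\sup_{t>0}t^{-1}\int_0^t(1+Y^4)\one_{Y>D}\to0$ as $D\to\infty$.
\item[(P2)] The sum of $1+Y^4$ over the jump times in $[0,t]$ is at most $Ct$, for all $t>0$.
\item[(P3)] $\int_0^tH(g^*,Y)\le\min(C_0t,\,E_1t+C_0)$ for all $t>0$.
\item[(P4)] For each large $K$ there is $C$ such that $\int_0^t\varphi_{g(t')}(Y(t'))\,dt'\ge E_2t-C(1+m)$, for all $t$ and all piecewise constant $g:[0,t]\to\G$ with $m$ changes.
\end{itemize}
The first three follow from the ergodic theorem, since $Y$ is locally bounded and constant near $0$. For (P4), the ergodic theorem and bounded convergence give $t_0$ with
$$\E\min_{g\in\G}\int_0^{t_0}\varphi_g(Y)>E_2t_0 .$$
As $Y$ is mixing, the ergodic theorem applies to these minima on consecutive intervals of length $t_0$. Discarding the at most $m$ intervals that contain a change loses at most $mKt_0$.

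We fix such a path. We then fix $K$ so large that (P4) holds, that $Y\le K$ on at least half of every interval $[0,t]$, and that
\begin{equation}\label{eq:K}
(1-\lambda)K/2-(1+\lambda)C_0\ge4\lambda .
\end{equation}
Let $\gamma(\alpha)=g^*(\min(\alpha,\lfloor\sqrt M\rfloor))$, let $Z_*$ be the range of $\gamma$, and let $Z_g=\{g(0),\dots,g(K)\}$ for $g\in\G$. By (H2), these sets lie in $[0,N]$, at mutual distances at least $dM$ for some $d>0$. Take $s_0\ge2d$ such that they all lie in $[0,s_0M/2]$. We call $\beta$ \emph{low} if $\beta\le s_0M$, and \emph{high} otherwise. Finally, put
$$\psi(\beta,\alpha)=\begin{cases}\varphi_g(\alpha)&\text{if }\beta\in Z_g\text{ for some }g\in\G,\\ K\one_{\alpha\le K}&\text{otherwise.}\end{cases}$$

\medskip
\noindent\emph{Step 2: estimates on one block.}
Let $B=\lfloor M^2\rfloor$ and $h=B\epsilon$, so that $\frac12\le Mh\le1$ and $Mh\to1$. Block $j\ge1$ consists of the measurements $n_j+1,\dots,n_j+B$, where $n_j=n-jB$. It corresponds to the interval $[(j-1)h,jh]$ for $Y$. Let $\xi_j$ be the maximum of $Y$ on this interval and $m_j$ its number of jumps. The transfer matrix of the block is
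$$W_j(\beta,\beta')=\hat\E_\beta\Big[\prod_{m=1}^B\frac{f_{i_{n_j+m}}(\hat x_{\omega(m\epsilon)})}{f_{i_{n_j+m}}(x_{X_{n_j+m}})}\,;\ \omega(h)=\beta'\Big].$$
Given $Y$, these matrices are independent and have mean $\hat Q_h$. We write
$$\Delta=\beta'-\beta,\qquad\widetilde W_j(\beta,\beta')=e^{\tau\Delta}W_j(\beta,\beta'),\qquad\gamma_j=\gamma(Y(jh)),\qquad w_j=W_j(\gamma_j,\gamma_{j-1}).$$
For $U\ge0$ put $\|U\|=\E[U^\lambda\mid Y]^{1/\lambda}$. By Jensen's inequality, $\|U\|\le\E[U\mid Y]$.

\medskip
\begin{lemma}\label{lem:block}
If $s_0$ is large enough, the following hold for every $R>0$ and all small $\epsilon$, uniformly in $j,\beta,\beta'$.
\begin{itemize}
\item[(i)] If $\beta$ is high, $\|\widetilde W_j(\beta,\beta')\|\le e^{-K}b(\Delta)$, where $\sum_{\Delta\in\Z}b(\Delta)^\mu\le1$.
\item[(ii)] If $\beta$ is low, $\|\widetilde W_j(\beta,\beta')\|\le C_Re^{-R|\Delta|}$.
\item[(iii)] $\ln\|w_j^{-1}\|\le C(1+\xi_j^4+m_j\ln M)$.
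\item[(iv)] Fix $\alpha$. For $\epsilon$ below a threshold that also depends on $\alpha$, if $Y=\alpha$ throughout block $j$, then
$$\ln\|w_j^{-1}\|\le(1+\lambda)H(g^*,\alpha)+\lambda,$$
and, for low $\beta$ and $\beta'\ne g^*(\alpha)$,
$$\ln\|\widetilde W_j(\beta,\beta')\|\le-(1-\lambda)\psi(\beta,\alpha)+\lambda-R|\Delta| .$$
\end{itemize}
\end{lemma}
\medskip

\begin{proof}
(i) For $v\in[\tau/4,2\tau]$, the generator of $\omega$ applied to $e^{v\beta}$ is at most
$$e^{v\beta}(e^v-1)\big[\nu(\beta+1)-(1+\nu)e^{-v}\beta\big]\le(C-c\beta)e^{v\beta},$$
with $c>0$. So, for $v\in[\tau/2,2\tau]$ and $t\le h$, the process $\exp\big((v-c(t-t'))\omega(t')-Ct'\big)$, $t'\le t$, is a supermartingale. Hence
\begin{equation}\label{eq:drift}
\hat\E_\beta\,e^{v(\omega(t)-\beta)}\le e^{(C-c\beta)t}.
\end{equation}
Take $v=3\tau/2$ if $\Delta\ge0$ and $v=\tau/2$ otherwise. For high $\beta$ this gives $e^{\tau\Delta}\hat Q_h(\beta,\beta')\le2e^{-cs_0/2}e^{-\tau|\Delta|/2}$, which proves (i) for large $s_0$.

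(ii) From a low state, the probability of at least $m$ jumps in time $h$ is at most
$$\prod_{p=1}^m\frac{h\,r(\beta+p-1)}p\le\prod_{p=1}^mC\Big(\frac{s_0}p+\frac1M\Big).$$
For large $M$, all but a bounded number of these factors are below $e^{-R-\tau}$.

(iii) Keep only the paths $\omega$ that equal $\gamma(X)$ at every measurement time of the block. By \eqref{eq:Qlow}, their probability is at least $e^{-C}(\nu\epsilon/M)^{m_j}$. When $X=\alpha$, the squared phase error of $\gamma(\alpha)$ is at most $C(1+\alpha^4)/M^2$. This follows from \eqref{eq:resid} if $\alpha\le\sqrt M$, and is trivial otherwise. Now apply \eqref{eq:taylor} with $t=-\lambda$ to each of the $B$ outcomes.

(iv) Write $W_j=W^0+W^1$, where the diagonal matrix $W^0$ collects the paths without jumps. If $\hat r$ is the total jump rate of $\omega$, then
$$\E[W^0(\beta,\beta)^{t}\mid Y]=e^{-th\hat r(\beta)}G_t(x_\alpha,\hat x_\beta)^B .$$
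For $\beta=g(\alpha)$ with $g=(s,y)$ admissible, \eqref{eq:taylor} and \eqref{eq:resid} show that this converges to
\begin{equation}\label{eq:limit}
\exp\Big(-t\Big[(1+2\nu)s+\tfrac12(1-t)I(x_\alpha)(y+\alpha u_0)^2\Big]\Big).
\end{equation}
Taking $t=-\lambda$ and $g=g^*$ proves the first inequality.

Next consider any sequence of low states $\beta\ne g^*(\alpha)$. Write $\sigma\hat x_\beta\equiv x_\alpha+e$, with $\sigma$ and $e$ chosen to minimize $|e|$, and pass to a subsequence on which $\sigma$ is constant. Since $\sin x_\alpha\ne0$ at the limit, $|\cos\hat x_\beta-\cos x_\alpha|\ge c|e|$. If $M|e|\to\infty$, then $\|W^0(\beta,\beta)\|\to0$ by \eqref{eq:far}.

Otherwise, along a further subsequence, the rescaled alias $(\sigma,\beta-\sigma\alpha,e-\alpha\delta_0)$ converges to a point $g\ne g^*$, which is admissible by (H2). Then $\beta=g(\alpha)$, and $\psi(\beta,\alpha)\le H(g,\alpha)$ whether or not $g\in\G$. By \eqref{eq:limit} with $t=\lambda$, we conclude that
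\begin{equation}\label{eq:W0}
\|W^0(\beta,\beta)\|\le e^{-(1-\lambda)\psi(\beta,\alpha)}+o(1)
\end{equation}
uniformly over low $\beta\ne g^*(\alpha)$.

We claim that $\|\sum_{\beta'}W^1(\beta,\beta')\|\to0$, uniformly over low $\beta$. Call a state $\beta$ \emph{far} if $|\cos\hat x_\beta-\cos x_\alpha|\ge c_\alpha$. For $c_\alpha>0$ small enough, one of any two neighbouring states is far. Otherwise a limit would give $\cos x_{\alpha+1}=\cos x_\alpha$ or $\cos x_{\alpha-1}=\cos x_\alpha$, against (H1).

Consider the paths whose first jump lies within time $2M\epsilon$ of an end of the block or of the second jump. The rates involved are $O(M)$, so these paths have probability $O(M^2\epsilon)=O(1/M)$. This is also the mean of their contribution.

Every other path with a jump stays in a far state among $\beta-1,\beta,\beta+1$ during $\lfloor M\rfloor$ consecutive measurements. Partition these paths into at most $3B$ groups, according to that state and that window. The contribution of a group is the likelihood ratio of the window times an independent variable of mean at most one. By \eqref{eq:far}, its moment of order $\lambda$ is at most $e^{-cM}$. Thus
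$$\Big\|\sum_{\beta'}W^1(\beta,\beta')\Big\|^\lambda\le CM^{-\lambda}+3Be^{-cM},$$
which proves the claim.

For $\Delta=0$, the second inequality follows from the claim, \eqref{eq:W0} and $\psi\le K$. For $\Delta\ne0$, the claim and (ii) with $R+1$ give
$$\|\widetilde W_j(\beta,\beta')\|\le\min\big(o(1)e^{\tau|\Delta|},\,C_{R+1}e^{-(R+1)|\Delta|}\big)\le e^{-K-R|\Delta|}$$
for small $\epsilon$, which is sufficient.
\end{proof}

\medskip
\noindent\emph{Step 3: the cost of a sequence of blocks.}
The constant $s_0$ is now fixed. For a sequence $\beta_l,\beta_{l-1},\dots,\beta_0$, listed in chronological order, put
$$V=\sum_{1\le j\le l,\ \beta_j\text{ low}}|\beta_{j-1}-\beta_j|,\qquad
\Sigma_j=\frac1h\int_{(j-1)h}^{jh}\big[(1-\lambda)\psi(\beta_j,Y)-(1+\lambda)H(g^*,Y)\big]dt,$$
and $\Sigma=\sum_{j=1}^l\Sigma_j$.

\medskip
\begin{lemma}\label{lem:path}
There is $C_1$, independent of $\epsilon$, $l$ and the sequence, such that $\Sigma\ge4\lambda l-C_1(V+M)$. If $\beta_l\in Z_*$, then $\Sigma\ge4\lambda l-C_1V$ and $\beta_l-\beta_0\le V$.
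\end{lemma}
\medskip

\begin{proof}
A passage between two of the sets $Z_*$, $Z_g$ contributes at least $dM$ to $V$. Indeed, either it stays low, or it first climbs by more than $s_0M/2\ge dM$ through steps that start from low states. Similarly, let $\beta_l\in Z_*$. Either $\beta_l,\dots,\beta_1$ are all low, or $V\ge s_0M/2\ge\beta_l$. In both cases $\beta_l-\beta_0\le V$.

If $\beta_l,\dots,\beta_1$ avoid all $Z_g$, $g\in\G$, then (P3) and \eqref{eq:K} give $\Sigma\ge4\lambda l$.

Otherwise, let $g_j\in\G$ label the set most recently visited by $\beta_l,\dots,\beta_j$, or the first one to be visited if there is none yet. Then $\psi(\beta_j,\cdot)\ge\varphi_{g_j}$, and the label changes at most $V/(dM)$ times. By (P3), (P4) and $1/h\le2M$,
$$\Sigma\ge4\lambda l-CM\Big(1+\frac V{dM}\Big).$$
If moreover $\beta_l\in Z_*$, then $V\ge dM$, so the term $CM$ is absorbed in $C_1V$.
\end{proof}

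\medskip
\noindent\emph{Step 4: summing over excursions.}
Let $l_n=\lfloor(n-1)/B\rfloor$ and $n'=n-l_nB\in[1,B]$. By \eqref{eq:fk}, $\hat q(n)$ is proportional to $\hat q(n')W_{l_n}\cdots W_1$. Classify the terms that end at $\beta_0\ne\gamma_0$ by the smallest $l$ with $\beta_l=\gamma_l$. The final weight of $\gamma_0$ is at least the weight of $\gamma_l$ at time $n_l$, multiplied by $w_l\cdots w_1$. Hence
\begin{equation}\label{eq:odds}
\frac{1-\hat q_{\gamma_0}(n)}{\hat q_{\gamma_0}(n)}\le\sum_{l=1}^{l_n}U_l(\gamma_l)+\sum_\beta\frac{\hat q_\beta(n')}{\hat q_{\gamma_{l_n}}(n')}U_{l_n}(\beta),
\end{equation}
where
$$U_l(\beta_l)=\sum_{\beta_j\ne\gamma_j,\ 0\le j<l}e^{\tau(\beta_l-\beta_0)}\prod_{j=1}^l\frac{\widetilde W_j(\beta_j,\beta_{j-1})}{w_j}.$$

Take $R>C_1+\tau$ so large that $\zeta=\sum_{\Delta\ne0}e^{-\mu(R-C_1-\tau)|\Delta|}$ satisfies $1+\zeta\le e^{\mu\lambda/2}$. Let $D_\epsilon\le\sqrt M$ tend to infinity slowly enough that Lemma \ref{lem:block}(iv) holds for all $\alpha\le D_\epsilon$. Call a block \emph{quiet} if $Y$ is constant and at most $D_\epsilon$ on it. By the Cauchy--Schwarz inequality and Lemma \ref{lem:block}, every factor in $U_l$ satisfies
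$$\E\big[(\widetilde W_j/w_j)^\mu\mid Y\big]^{1/\mu}\le\|\widetilde W_j\|\,\|w_j^{-1}\|\le e^{-\Sigma_j+2\lambda+\eta_j}\times\begin{cases}e^{-R|\beta_{j-1}-\beta_j|}&\text{if }\beta_j\text{ is low},\\ b(\beta_{j-1}-\beta_j)&\text{if }\beta_j\text{ is high}.\end{cases}$$
Here $\eta_j=0$ on quiet blocks. On the others we can take $\eta_j=C'_R(1+\xi_j^4+m_j\ln M)$, because $\Sigma_j\le K$.

By (P2), the blocks with a jump contribute $O(lh\ln M)$ to $\sum_{j\le l}\eta_j$. By (P1), the remaining blocks contribute $o(1)\,l$, uniformly in $l$. So $\sum_{j\le l}\eta_j\le\lambda l/2$ for all $l$, when $\epsilon$ is small.

We now use subadditivity of the $\mu$-th power, independence of the blocks and Lemma \ref{lem:path}. Each summation over a state $\beta_j$ gives a factor at most $1+\zeta$, so
\begin{align}
\E[U_l(\gamma_l)^\mu\mid Y]&\le e^{-3\mu\lambda l/2}(1+\zeta)^l\le e^{-\mu\lambda l},\label{eq:U1}\\
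\E[U_l(\beta)^\mu\mid Y]&\le e^{\mu(\tau\beta+C_1M)}e^{-\mu\lambda l}\quad\text{for every }\beta.\label{eq:U2}
\end{align}
If block $l$ is quiet, then $\gamma_{l-1}=\gamma_l$. The first step in $U_l(\gamma_l)$ is then nonzero and starts from a low state, so the last bound in \eqref{eq:U1} gains a factor $\zeta$. Each fixed block is quiet for small $\epsilon$.

At fixed $\epsilon$, positivity of the $f_i$ and of $\hat Q_\epsilon$, finiteness of $Z_*$, Assumption \ref{as:init} and \eqref{eq:drift} give the deterministic bound
$$\hat q_\beta(n')/\hat q_{\gamma_{l_n}}(n')\le C_\epsilon e^{-2\tau\beta}.$$
By \eqref{eq:U2}, the conditional $\mu$-th moment of the last sum in \eqref{eq:odds} therefore tends to zero as $n\to\infty$. Since $1-q\le((1-q)/q)^\mu$ for $0<q\le1$, we obtain
$$\limsup_{\epsilon\to0}\limsup_{n\to\infty}\E[1-\hat q_{\gamma_0}(n)\mid Y]\le\zeta\sum_{l\ge1}e^{-\mu\lambda l}.$$
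The right side tends to zero as $R\to\infty$, and $\gamma_0=g^*(Y(0))$ for small $\epsilon$. Integrating over $Y$ with the reverse Fatou lemma proves \eqref{eq:lock}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:alias}}
Let $L$ be a Haar distributed lattice of covolume $2\pi$. Given $L$, let $L'$ and $L''$ be independent uniform translates of it, all three being independent of $\theta$. Let $\mathsf m(s,y)=(s,-y)$, and in case (a) let $y_0=u_R+u_0/2$.

\medskip
\begin{lemma}\label{lem:lattice}
The triple $(\theta,\Lambda^+_\epsilon,\Lambda_\epsilon^-)$ converges in law to $(\theta,L+(0,y_0),\mathsf mL'+(0,y_0))$ in case (a), and to $(\theta,L'',\mathsf mL')$ in case (b).
\end{lemma}
\medskip

\begin{proof}
Put $L_\epsilon=\{(k/M,M(k\hat\phi_0+2\pi j)):k,j\in\Z\}$. We use the equidistribution of long closed horocycles, see \cite[Section 1.1]{strom}: if $\hat\phi_0$ is uniform on a fixed interval, then $L_\epsilon$ converges in law to $L$. By approximation in $L^1$, the same holds whenever the densities of $\hat\phi_0$ converge in $L^1$, as they do here. Conditioning $\theta$ on Borel sets shows that $(\theta,L_\epsilon)$ converges to the independent pair $(\theta,L)$.

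In case (a), put $L_\epsilon'=L_\epsilon+(0,2M\hat x_0)$. Then $\Lambda_\epsilon^+$ and $\Lambda^-_\epsilon$ are the translates of $L_\epsilon$ and $\mathsf mL'_\epsilon$ by the vector $(0,M(\hat x_0-x_0))$, which tends to $(0,y_0)$. In case (b), they equal $L''_\epsilon$ and $\mathsf mL'_\epsilon$, where $L''_\epsilon=L_\epsilon+(0,M\delta_R)$ and $L'_\epsilon=L_\epsilon+(0,M(2x_0+\delta_R))$.

The translates of a lattice form a compact torus, so the joint laws are tight. Shifting $\phi_R$, and $\delta_R$ in case (b), by $O(1/M)$ changes the law of the parameters by $o(1)$ in total variation. It leaves $L_\epsilon$ fixed and moves $L'_\epsilon$, and $L''_\epsilon$ in case (b), by any prescribed vertical vectors. Every limit law is therefore invariant under these translations. Almost surely $L$ has no nonzero vertical vector, so vertical vectors are dense in $\R^2/L$. Hence, given $(\theta,L)$, the limiting translates are uniform and independent.
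\end{proof}
\medskip

The limit almost surely satisfies (H1)--(H3), with $u_0=0$ in case (b). This is clear for (H1). For the others, fix $\theta$ and parametrize the lattices by a basis and translation vectors. Each of the countably many forbidden coincidences is an analytic equation in these parameters. Those in (H2) are plainly not identities. Neither is an equation $\bar H(g)=\bar H(g')$ with $g\ne g'$: applying $\operatorname{diag}(t,1/t)$ to the parameters, with $t$ large, makes the difference of the abscissas dominate. So all these coincidences have probability zero. Admissible points exist because the abscissas are dense.

Along any sequence $\epsilon\to0$, Skorokhod's representation makes the convergence in Lemma \ref{lem:lattice} almost sure. Proposition \ref{prop} then gives \eqref{eq:lock} and the convergence of $k^*/M$ to the abscissa of the minimizer. In case (b), almost surely no point has abscissa zero. \hfill$\blacksquare$

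\section{Asymptotic stability at the critical scale}\label{sec:stability}
With the fidelity $\mathcal F(\rho,\hat\rho)=\big(\tr\sqrt{\sqrt\rho\,\hat\rho\sqrt\rho}\big)^2$, define
$$F_\epsilon=\limsup_{n\to\infty}\frac1n\sum_{m<n}\E\,\mathcal F(\rho_m,\hat\rho_m).$$
This is a function of the parameters. We will use, for any $\alpha$,
\begin{equation}\label{eq:fid}
1-\sqrt{1-q_\alpha}-\sqrt{1-\hat q_\alpha}\le\sqrt{\mathcal F(\rho,\hat\rho)}\le\sqrt{\hat q_\alpha}+\sqrt{1-q_\alpha}.
\end{equation}
The lower bound follows from the Fuchs--van de Graaf inequalities and the triangle inequality through $\ket\alpha\bra\alpha$. The upper bound follows from monotonicity of the fidelity under measurement.

In case (a) of Theorem \ref{thm:alias}, put
$$J=\sum_\alpha\varpi_\alpha I(x_\alpha),\qquad
\bar u=\frac1J\sum_\alpha\varpi_\alpha I(x_\alpha)\big(u_R+(\alpha+\tfrac12)u_0\big),\qquad
A=\frac{J\,|\bar u|^3}{3\pi(1+2\nu)}.$$
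Thus $\epsilon^{1/3}\bar u$ is, to leading order, the thermal average of the phase error weighted by the Fisher information. Let $p(A)$ be the probability that the parabolic segment
$$\Omega_A=\{(s,y):0<y<1,\ 0<s<6Ay(1-y)\},$$
of area $A$, meets neither a Haar distributed unimodular lattice nor a uniform translate of that same lattice.

\medskip
\begin{theorem}\label{thm:law}
Let $\theta$ have a density, let $\delta$ be deterministic with $\epsilon^{-1/3}\delta\to(u_0,u_R)$, and let $\kappa=\infty$. Then $(\theta,F_\epsilon)$ converges in law to $(\theta,F)$, where $F\in\{0,1\}$ and the probability of $F=1$ given $\theta$ is $p(A)$. Moreover,
\begin{equation}\label{eq:p}
p(A)=1-\Big(1+\frac6{\pi^2}\Big)A+\frac{39}{5\pi^2}A^2\qquad\text{for }0\le A\le\frac13,
\end{equation}
and $p(A)\le1/(1+A)$ for all $A$. In particular, $F_\epsilon\to1$ in probability if $\delta=o(\epsilon^{1/3})$.
\end{theorem}
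\medskip

\begin{proof}
By \eqref{eq:lock}, \eqref{eq:true} and \eqref{eq:fid}, the limit $F$ is the indicator that the true alias minimizes $\bar H$. Here we use that any other minimizer has $k^*$ of order $M$, so that $g^*(X_n)\ne X_n$ with probability tending to one, uniformly in $n$.

Move the origin to $(0,y_0)$. Up to an additive constant, $\bar H$ becomes $(1+2\nu)s+\frac J2(y+\bar u)^2$. By Lemma \ref{lem:lattice}, $F=1$ exactly when both $L$ and $\mathsf mL'$ avoid
$$\Omega=\Big\{(s,y):s>0,\ (1+2\nu)s+\tfrac J2(y+\bar u)^2<\tfrac J2\bar u^2\Big\}.$$
This parabolic segment has a corner at the origin and area $2\pi A$. Since $\mathsf m\Omega$ is a translate of $\Omega$, we may replace $\mathsf mL'$ by $L'$. For $A>0$, a diagonal linear map of determinant $\pm1/(2\pi)$ sends $\Omega$ to $\Omega_A$. The probability of $F=1$ is therefore $p(A)$.

From now on $L$ is unimodular and $\Omega=\Omega_A$. Let $\chi(v)$ be the area of $\Omega\cap(\Omega+v)$, so that $\int\chi=A^2$. We use Siegel's formula \cite{siegel}: the sum of an integrable function over the nonzero vectors of $L$ has mean equal to its integral, and the sum $\sum'$ over primitive vectors has $6/\pi^2$ times that mean.

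The number of points of $L'$ in $\Omega$ has mean $A$. Its second moment is the mean of $\sum_{v\in L}\chi(v)$, which is $A+A^2$. As in \cite{athreya}, the Cauchy--Schwarz inequality gives $p(A)\le1/(1+A)$.

Let $0<A\le\frac13$. The difference set $\Omega-\Omega$ is convex and symmetric, contains $\Omega$, and lies in $(-\frac32A,\frac32A)\times(-1,1)$. Any two of its vectors have a determinant of modulus less than $3A\le1$. So it contains at most one pair $\pm v$ of primitive vectors of $L$.

As $\Omega$ is convex with $0$ in its closure, $L$ avoids it with indicator $1-\sum'\one_\Omega$. By convexity again, the points of $\Omega$ in one class modulo $L$ are consecutive along $v$. Given $L$, the probability that $L'$ meets $\Omega$ is thus $A-\frac12\sum'\chi$. Hence $p(A)$ is the mean of
$$\Big(1-{\sum}'\one_\Omega\Big)\Big(1-A+\tfrac12{\sum}'\chi\Big)=1-A+\tfrac12{\sum}'\chi-{\sum}'\one_\Omega\,(1-A+\chi),$$
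that is,
\begin{equation}\label{eq:pint}
p(A)=1-A+\frac6{\pi^2}\Big(\frac{A^2}2-A(1-A)-\int_\Omega\chi\Big).
\end{equation}
The last integral is the volume of $\{(v,v')\in\Omega^2:v+v'\in\Omega\}$. Put $\varrho(y)=y(1-y)$. Then $\varrho(y+y')\le\varrho(y)+\varrho(y')$ and $\varrho(y+y')-\varrho(y)=y'(1-y'-2y)$. Integrating over the two abscissas and using the symmetry in $y,y'$ gives
$$\int_\Omega\chi=18A^2\iint_{y,y'>0,\ y+y'<1}\Big[\varrho(y+y')^2-2y'^2(1-y'-2y)_+^2\Big]dy\,dy'=18A^2\Big(\frac1{60}-\frac2{360}\Big)=\frac{A^2}5 .$$
Substituting in \eqref{eq:pint} proves \eqref{eq:p}.
\end{proof}
\medskip

The proof gives three further facts. At this scale the two errors act only through the linear combination $\bar u$. To first order in $A$, a wrong shifted alias is selected with probability $6A/\pi^2$ and a reflected one with probability $A$. Finally, for finite $\kappa$ the segment $\Omega$ is cut at $s=\kappa$ and has area at most $2\kappa|\bar u|$. A first moment bound then shows that the limiting probability of failure, given $\theta$, is at most $2\kappa|\bar u|/\pi$. This quantifies the protection given by a cutoff.

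\section{Beyond the critical scale}\label{sec:large}
For larger errors on $\phi_0$ we do not identify the state selected by the filter, but we can show that it is not the true one. Let $e_\alpha=\hat x_\alpha-x_\alpha=\delta_R+(\alpha+\frac12)\delta_0$, and let $\langle e\rangle$ be the distance from $e$ to $2\pi\Z$.

\medskip
\begin{theorem}\label{thm:large}
Let $\theta$ have a density and let $\delta=\delta(\epsilon)$ be deterministic. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\langle e_\alpha\rangle/(\epsilon\ln\frac1\epsilon)^{1/3}\to\infty$ for each $\alpha\ge0$;
\item[(b)] $\delta_0=O(\epsilon^{1/3})$ and $\langle\delta_R\rangle/\epsilon^{1/3}\to\infty$.
\end{itemize}
Then $F_\epsilon\to0$ in probability. In particular, this holds for Lebesgue almost every fixed $\delta$.
\end{theorem}
\medskip

\begin{proof}
By \eqref{eq:true} and \eqref{eq:fid}, it suffices to show that the upper time average of $\E\,\hat q_{X_n}(n)$ tends to zero in probability. As before, we may take $X$ stationary. Since $\varpi$ is summable, it is enough to treat $\E[\hat q_\alpha(n);X_n=\alpha]$ for one fixed $\alpha$.

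Put $P=\lfloor(\epsilon\ln\frac1\epsilon)^{-1/3}\rfloor$ in case (a), and $P=\lfloor\min(M,N/2)\rfloor$ in case (b). Dirichlet's theorem gives a reduced fraction $j/m$, with $1\le m\le P$, within $1/(mP)$ of $\hat\phi_0/2\pi$. Every point of the circle is then within $4\pi/m$ of one of $\hat x_0,\dots,\hat x_P$. The values of $\hat\phi_0/2\pi$ modulo one that allow $m\le\zeta P$ have measure at most $2\zeta$. Also, let
$$D=|\cos\hat x_\alpha-\cos x_\alpha|=2\big|\sin\tfrac{e_\alpha}2\,\sin(x_\alpha+\tfrac{e_\alpha}2)\big| .$$
Then $PD\to\infty$ in probability, because $\theta$ has a density. After discarding a set of parameters of arbitrarily small probability, we may therefore assume that $\hat x_0,\dots,\hat x_P$ are $C/P$-dense on the circle and that $PD\to\infty$ uniformly.

We define a comparison map $\gamma$ on photon numbers. In case (a), choose $\gamma(\beta)\le P$ with $\langle\hat x_{\gamma(\beta)}-x_\beta\rangle\le C/P$. In case (b), choose $k\le P$ with $\langle\hat x_k-x_0\rangle\le C/P$ and put $\gamma(\beta)=k+\min(\beta,\lfloor\sqrt M\rfloor)$. In both cases
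$$\sum_\beta\varpi_\beta\,S\big(f(x_\beta)\,\|\,f(\hat x_{\gamma(\beta)})\big)\le C/P^2 .$$
By \eqref{eq:Qlow}, the mean of $-\ln\hat Q_\epsilon(\gamma(X_n),\gamma(X_{n+1}))$ is $O(\epsilon P\ln\frac1\epsilon)$ in case (a) and $O(\epsilon P+\epsilon\ln\frac1\epsilon)$ in case (b). Both are $O(P^{-2})$.

Let $\P_X^n$ be the law of the first $n$ outcomes given $X$, and $\hat\P^n$ their law in the estimated model. Bounding $\hat\P^n$ below by the contribution of the single sequence $\gamma(X_1),\dots,\gamma(X_n)$ gives
$$\E\,S(\P_X^n\|\hat\P^n)\le Cn/P^2+C_\epsilon .$$

Let $\ell=\lceil P/D\rceil$. Then $\ell D^2\to\infty$, $\ell/P^2\to0$ and $\ell\epsilon\to0$. Let $d_n$ be the total variation distance between the law of $i_{n+1},\dots,i_{n+\ell}$ given $X$ and the law predicted from $\hat\rho_n$. By the chain rule for relative entropy and Pinsker's inequality, the upper time average of $\E\,d_n^2$ is at most $C\ell/P^2$, which tends to zero.

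By Assumption \ref{as:f} and Chebyshev's inequality, there is a set of words of length $\ell$ whose probability tends to one under $f(\hat x_\alpha)^{\otimes\ell}$ and to zero under $f(x_\alpha)^{\otimes\ell}$. The filter predicts this set with probability at least $\hat q_\alpha(n)e^{-\ell\epsilon r(\alpha)}(1-o(1))$. So $\hat q_\alpha(n)\le d_n+o(1)$ whenever $X$ stays at $\alpha$ on $[n\epsilon,(n+\ell)\epsilon]$. It follows that, uniformly in $n$,
$$\E[\hat q_\alpha(n);X_n=\alpha]\le\E\,d_n+\ell\epsilon\,r(\alpha)+o(1).$$
Averaging over time concludes the proof.
\end{proof}

\section{Conclusion}
For generic phases and without a small cutoff, damping gives the photon box filter a calibration tolerance of order $\epsilon^{1/3}$. Errors of this order can produce an almost pure estimated state that follows the true photon number, possibly in reverse, with an offset of order $\epsilon^{-1/3}$. At a fixed generic error, improving the cavity drives the time-averaged fidelity to zero. In the experiment \cite{sayrin}, the sampling period is $82\,\mu$s and the damping time is $65$\,ms. This gives $\epsilon^{-1/3}\approx9$, comparable to the cutoffs in \cite{somaraju,ba}, although our asymptotic results give no error bound at that value.

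Errors on $\phi_0$ between $\epsilon^{1/3}$ and $(\epsilon\ln\frac1\epsilon)^{1/3}$ are not covered. At the upper end of this range, a change of alias should cost about as much as it gains during one sojourn of the photon number, so we expect the filter to switch between aliases. The effect of feedback computed from an aliased estimate also remains to be studied.

\end{document}
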